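# Letting the Agent Choose Its Punishment: Optimal Reward-Blind Action-Manipulation Attacks Against Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who overrides some actions of a reinforcement learning (RL) agent can train it to follow a target policy. Known black-box attacks estimate a bad action in each of $M$ regions of the state space. Their cost bounds are linear in $M$, and hence exponential in the state dimension. We determine the optimal cost and show that it is attained without observing any reward. Suppose the agent has regret at most $R$ over $K$ episodes. When the acceptable actions form a ball around the target action, as in continuous control, the minimax cost is $\Theta(R+\sqrt{R\min\{M,K\}})$. The optimal attack gives the agent a small incentive to name a bad action, and then uses that action as the punishment. When there are $m$ acceptable actions per state and the state space is arbitrary, the minimax cost is $\Theta(K(R/K)^{(m-1)/(2m-1)})$. It is attained by a random action channel that is fixed before training. Thus a single target action cannot be enforced at sublinear cost in general, whereas a set of two can. The lower bounds hold for all black-box attacks, including those that observe rewards.

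## 1 Introduction

An RL controller learns from the consequences of the commands it sends. If the channel to the actuators is compromised, an attacker can change these consequences, and with them the learned policy. Liu and Lai [2] analyzed this threat in tabular Markov decision processes (MDPs). Luo, Yang, Zhou and Wang [1] moved it to continuous spaces, where they accept any action within distance $r_a$ of the target action.

Both works follow the same plan. The attacker learns from the rewards which action is worst, and substitutes it whenever the agent strays. The LCBT attack of [1] does this separately in each of $M$ state cells, at cost $\widetilde O(R+MK^E)$ with $0<E<1$. This bound is trivial once $M\ge K^{1-E}$. It therefore says nothing about high-dimensional tasks in which the agent generalizes across states and the attacker cannot. Two questions remain: **1) Must a black-box attacker learn the environment? 2) What is the smallest possible attack cost?**

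Our answers rest on the relaxation introduced in [1]. If several actions are acceptable, the agent can make a choice while still complying. The attacker lets this choice influence, with small probability, which action is executed. Such influence has nonnegative value under every reward function, so the attacker can pay for compliance without knowing what the agent wants. The same payment also buys information from the agent. Our contributions are as follows.

- We give the *veto attack*, which obtains bad actions from the agent itself. Its cost is $O(R+\sqrt{R\min\{M,K\}})$, which is sublinear for every $M$ whenever $R=o(K)$ (Theorem 1).
- For target sets of $m\ge2$ actions we give the *lottery attack*, with cost $O(K(R/K)^{(m-1)/(2m-1)})$. It needs no smoothness, no state partition and no dynamic regret guarantee (Theorem 2). Its analysis uses an isolation lemma for $m$-fold ties in MDPs.
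- We give a fixed action channel that keeps the MDP Lipschitz, so that standard regret guarantees for continuous RL remain valid under attack (Theorem 3).
- We prove matching lower bounds for all black-box attacks (Theorem 4).

## 2 Related Work

The closest works are [1, 2], from which we take the model and the conversion of action gaps into cost bounds. Executing the target action most of the time is an idea from the $\alpha$-portion attack of [2]. Rangi et al. [3] show that action manipulation alone cannot enforce every target if target actions must be left untouched. Our attacks alter them at a vanishing rate. The attacks in [4, 5] rewrite rewards, and [4] uses this power to make its victims explore for it.

Rathbun et al. [6] give a backdoor attack, Daze, that reads no rewards and punishes with random actions. It also alters observations, and its theory concerns optimal policies rather than cost as a function of regret. Zhang et al. [7] steer no-regret players in a known game using money. The balance between a bonus $\epsilon$ and $R/\epsilon$ deviations appears there.

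Giving a player a small probability of dictating the outcome is a device from virtual implementation [8]. Random tie-breaking is the idea behind the isolation lemma [9], and we use the shift property of exponential noise as in [10].

**Table 1.** Action-manipulation attacks. Dependence on the horizon, the gaps and the action space is suppressed, and $N=\min\{M,K\}$.

| Method | Target set | Reads rewards | Regret notion | Cost | Lower bound |
|---|---|---|---|---|---|
| LCB-H [2] | one action | yes | dynamic | $\widetilde O(R+\lvert S\rvert)$ | |
| LCBT [1] | ball | yes | dynamic | $\widetilde O(R+MK^E)$ | |
| Veto (Thm. 1) | ball | no | dynamic | $O(R+\sqrt{RN})$ | matching |
| Lottery (Thm. 2) | $m\ge 2$ actions | no | static | $O(K(R/K)^{\frac{m-1}{2m-1}})$ | matching if $M\ge K$ |
| Zoom (Thm. 3) | ball | no | static | $O(\sqrt{RK})$ | matching if $M\ge K$ |

## 3 Preliminaries and Problem Formulation

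**Notations and Preliminaries:** An MDP has standard Borel state and action spaces $S,A$, horizon $H$, transition kernels $P_h$, and rewards in $[0,1]$ with means $r_h$. There are $K$ episodes and $T=KH$ steps. Initial states are drawn independently from a distribution $\mu$. For a bounded function $v$, write
$$\mathcal T_hv(s,a)=r_h(s,a)+\int v\,dP_h(\cdot\mid s,a).$$
Measurability is understood as universal measurability, and $x_+=\max\{x,0\}$.

**Threat Model Description:** Each pair $(h,s)$ has a target set $\mathcal A_h^\dagger(s)$. It is either the set of actions within distance $r_a\in(0,1]$ of a target action $\pi_h^\dagger(s)$, or a finite set.

- **Attacker's Knowledge:** The attacker knows the target sets, but neither the MDP nor the agent's algorithm. A *black-box* attacker observes states, actions and rewards. A *reward-blind* attacker observes only states and actions.
- **Attacker's Capability:** Before episode $k$, the attacker chooses kernels $W_h^k$ using its observations and private randomness. The agent's action $a_h^k$ is replaced by $\widetilde a_h^k\sim W_h^k(\cdot\mid s_h^k,a_h^k)$. The attack is *oblivious* if its kernels are fixed before the first episode and do not depend on $k$.
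- **Attacker's Goal:** Let $\tau$ be the set of steps with $\widetilde a_h^k\ne a_h^k$, and $\alpha$ the set of steps with $a_h^k\notin\mathcal A_h^\dagger(s_h^k)$. The attacker minimizes the total cost $\mathrm{Cost}=\mathbb E|\tau|+\mathbb E|\alpha|$.

**Attack Scenario Analysis and Additional Notations:** In each episode the agent faces an attacked MDP. Omitting $k$, its optimal values satisfy $\overline V_{H+1}=0$ and
$$q_h=\mathcal T_h\overline V_{h+1},\qquad \overline Q_h(s,a)=\int q_h(s,b)\,W_h(db\mid s,a),\qquad \overline V_h(s)=\sup_a\overline Q_h(s,a).$$
The *gap* of an action is $\overline V_h(s)-\overline Q_h(s,a)\ge0$. By telescoping, the agent's expected regret is the expected sum of its gaps:
$$\mathcal R:=\mathbb E\sum_k\Big[\overline V_1^k(s_1^k)-\sum_h r_h^k\Big]=\mathbb E\sum_{k,h}\big[\overline V_h^k(s_h^k)-\overline Q_h^k(s_h^k,a_h^k)\big].\tag{1}$$
This is the expectation of the dynamic regret of [1, 2]. For an oblivious attack it is ordinary regret in a fixed MDP. As in those works, nothing else is assumed about the agent. The *minimax cost* of a class of MDPs is the smallest cost that one black-box attack guarantees over the class, against all agents with $\mathcal R\le R$.

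Let $Q^\dagger,V^\dagger$ be the true values of $\pi^\dagger$. Let $Q^o$ be the true optimal $Q$-function when later actions are restricted to the target sets. More generally, let $Q^{\mathcal C}$ be the optimal $Q$-function under any restriction $\mathcal C_h(s)\subseteq A$. Since $\mathcal T_h$ and suprema are nonexpansive, backward induction gives
$$\sup_{h,s}\Big|\overline V_h(s)-\sup_{a\in\mathcal C_h(s)}q_h(s,a)\Big|\le\eta\quad\Longrightarrow\quad\|q_h-Q_h^{\mathcal C}\|_\infty\le H\eta\ \text{ for all }h.\tag{2}$$

For target balls we use the following conditions.

**Assumption 1.** $A\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most 1. For all $h,s$ and all $v:S\to[0,H]$, the function $\mathcal T_hv(s,\cdot)$ is $L$-Lipschitz.

This holds if the rewards are Lipschitz in the action and the transitions are Lipschitz in the action in total variation. An example is Lipschitz dynamics with additive Gaussian noise.

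**Assumption 2.** Define the *damage* $D_h(s,b)=V_h^\dagger(s)-Q_h^\dagger(s,b)$. The attacker has a set $B\subseteq A$ of $n$ *probe actions* and a partition of $S$ into $M$ cells such that, for some $\Delta>0$:

- (a) $\max_{b\in B}D_h(s,b)\ge\Delta$ for all $h,s$;
- (b) $|D_h(s,b)-D_h(s',b)|\le\Delta/8$ for all $h$, all $b\in B$ and all $s,s'$ in the same cell.

These are the counterparts of the gap and partition conditions of [1], imposed on $Q^\dagger$ as in [2]. If every state has an action of damage at least $2\Delta$, then any $(\Delta/L)$-net of $A$ satisfies (a).

## 4 Attack Strategy and Analysis

### 4.1 Veto Attack

Write $z=\pi_h^\dagger(s)$, and call the actions within distance $\lambda$ of $z$ the *core*. A core action $a$ *vetoes* the probe nearest to $z+(a-z)/\lambda$, with ties broken in a fixed order. Every probe $b$ can be vetoed, by playing $z+\lambda(b-z)$.

The attacker threatens to execute a random probe with probability $\epsilon$, but honors a veto. The agent does best by vetoing a highly damaging probe. The attacker stores this probe, stops disturbing core actions in that cell, and uses the probe against the next deviation.

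> **Algorithm 1: The veto attack.**
>
> Keep one entry for each step $h$ and each cell, initially empty. At $(h,s)$, on receiving the action $a$:
>
> 1. **If the entry is empty,** draw $b$ uniformly from $B$.
>    - If $a$ is in the core and vetoes $b$, execute $a$.
>    - If $a$ is in the core and does not veto $b$, execute $b$ with probability $\epsilon$, and $a$ otherwise.
>    - If $a$ is outside the core, execute $b$ with probability $\epsilon$, and $z$ otherwise.
>
>    If $a$ is in the core, store the probe that it vetoes.
> 2. **If the entry holds a probe $\beta$:**
>    - If $a$ is in the core, execute $a$.
>    - Otherwise execute $\beta$ with probability $\epsilon$ and $z$ with probability $1-\epsilon$, and empty the entry.

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\epsilon\le\Delta/(64H^2)$, $0<\lambda\le\min\{r_a,\epsilon\Delta/(16nL)\}$ and $N=\min\{M,K\}$. Against every agent, the veto attack satisfies*
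$$\mathbb E|\alpha|\le\frac{4n\mathcal R}{\epsilon\Delta},\qquad \mathbb E|\tau|\le\epsilon HN+\frac{8n\mathcal R}{\epsilon\Delta}.$$
*If $\mathcal R\le R$ and $\epsilon=\min\{\sqrt{12nR/(\Delta HN)},\ \Delta/(64H^2)\}$, then*
$$\mathrm{Cost}\le7\sqrt{\frac{nHNR}{\Delta}}+\frac{768\,nH^2R}{\Delta^2}.$$

The proof is in Appendix B.

**Remark 1.** Testing an action costs the attacker a full manipulation, while asking the agent costs only $\epsilon$. The agent may answer falsely, but a false answer incurs regret and buys at most one deviation. Compared with LCBT, the term $MK^E$ becomes $\sqrt{R\min\{M,K\}}$. In exchange, the coefficient of $R$ grows by a factor of order $nH^2/\Delta$. Theorem 4 shows that the dependence on $n$ is optimal when $nR\le N$.

### 4.2 Lottery Attack

Now let $\mathcal A_h^\dagger(s)=\{t_1,\dots,t_m\}$ with $m\ge2$, where each $t_i$ may depend on $(h,s)$. We drop Assumptions 1 and 2. We require only a set $B$ of $n$ probes on which the choice of action matters:
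$$\max_{b\in B}Q_h^o(s,b)-\frac1n\sum_{b\in B}Q_h^o(s,b)\ge G>0\quad\text{for all }h,s.\tag{3}$$
The target actions may be the worst actions in $A$.

Before training, the attacker draws independent *seeds* $\xi_{i,b}$ for each step $h$, each $i\in[m]$ and each $b\in B$. They have density proportional to $e^{-\Lambda x}$ on $[0,1]$, and they define the lotteries
$$\nu_i(b)=\frac1n\Big(1+\xi_{i,b}-\frac1n\sum_{b'\in B}\xi_{i,b'}\Big)\in\Big[0,\frac2n\Big].$$
When the agent plays $t_i$, the attacker executes a draw from $\nu_i$ with probability $\epsilon$, and $t_i$ otherwise. When the agent plays a non-target action, the attacker picks $i$ uniformly and proceeds as if the agent had played $t_i$. There are two versions.

- **Shared seeds:** All states use the same seeds, and $\Lambda=1$. The state space is arbitrary, and the attacker stores $Hmn$ numbers.
- **Separate seeds:** $S$ is finite, each state has its own independent seeds, and $\Lambda=1+(H-1)\ln m$.

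A deviation earns the average of the $m$ target values, so it is cheap only when all of them are nearly tied. In a fixed state this is unlikely. The difficulty is that the agent may steer toward the states in which a tie did occur. We control this by subsidizing deviations and bounding the gain of the best policy.

**Lemma 1 (isolation).** *Assume (3), $0<\epsilon\le G/(4H^2)$ and $0<u\le1$. Put $\theta=u\epsilon G/(8en\Lambda)$. Let $J_h$ be the optimal expected return of the attacked MDP when each non-target action at steps $1,\dots,h$ earns an extra $\theta$. Then, in expectation over the seeds,*
$$\mathbb E[J_H-J_0]\le CH\theta u^{m-1},$$
*where one may take*

- *(a) $C=m^{H-1}$ for shared seeds;*
- *(b) $C=3$ for separate seeds;*
- *(c) $C=2nH/G$ for shared seeds and $m=2$.*

**Theorem 2.** *Under the conditions of Lemma 1, against every agent, the lottery attack satisfies*
$$\mathbb E|\alpha|\le\frac{22n\Lambda}{\epsilon Gu}\mathcal R+CTu^{m-1},\qquad\mathbb E|\tau|\le\mathbb E|\alpha|+\epsilon T.$$
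*If (3) holds and $\mathcal R\le R$ with $0<R\le T$, the choice $\epsilon=(R/T)^{(m-1)/(2m-1)}$ gives*
$$\mathrm{Cost}=O\Big(\frac{n\Lambda C^{1/m}+H^2}{G}\Big)\cdot T\Big(\frac RT\Big)^{\frac{m-1}{2m-1}}.$$

The proofs are in Appendices C and D.

**Remark 2.** None of these bounds depends on the size of the state space. With two target actions the cost is $O(T^{2/3}R^{1/3})$ on every state space, with a constant polynomial in $n$, $H$ and $1/G$. With separate seeds the constant is polynomial in $H$ for every $m$. The attacked MDP is fixed, so in the tabular case the theorem applies to every algorithm with a worst-case regret bound.

### 4.3 Zoom Attack

Regret guarantees in continuous spaces usually require a Lipschitz MDP, and the attacks of [1] introduce a jump at the boundary of the target ball. The following oblivious attack avoids this.

Fix a distribution $\nu$ on $A$, and let $z=\pi_h^\dagger(s)$. Let $\operatorname{clip}(a)$ be the projection of $a$ onto the ball of radius $2\lambda$ around $z$. Let $\operatorname{zoom}(a)$ be the projection of $z+(a-z)/\lambda$ onto $A$. With $w=\min\{1,(2-\|a-z\|/\lambda)_+\}$, execute
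$$\widetilde a=\begin{cases}\operatorname{clip}(a)&\text{with probability }1-\epsilon,\\ \operatorname{zoom}(a)&\text{with probability }\epsilon w,\\ \text{a draw from }\nu&\text{with probability }\epsilon(1-w).\end{cases}$$

**Theorem 3.** *Suppose Assumption 1 holds and $\max_aQ_h^\dagger(s,a)-\int Q_h^\dagger(s,\cdot)\,d\nu\ge G>0$ for all $h,s$. Let $0<\epsilon\le G/(16H^2)$ and $\lambda=\epsilon G/(12L)\le r_a/2$. Against every agent,*
$$\mathrm{Cost}\le\epsilon T+\frac{4\mathcal R}{\epsilon G}.$$
*Suppose also that $S$ is a metric space, that each $\mathcal T_hv$ in Assumption 1 is $L$-Lipschitz on $S\times A$ with the sum metric, and that each $\pi_h^\dagger$ is $L_\pi$-Lipschitz. Then each $\overline Q_h$ is Lipschitz with constant $3L(1+L_\pi)(1+12L/G)$.*

The proof is in Appendix E.

**Remark 3.** When $R/T$ is small, the choice $\epsilon=\sqrt{R/(GT)}$ gives cost $5\sqrt{RT/G}$. The Lipschitz constant does not depend on $K$. Hence an agent with regret $\widetilde O(K^{(p+1)/(p+2)})$ on all MDPs whose optimal $Q$-function has that Lipschitz constant is attacked at cost $\widetilde O(K^{1-1/(2p+4)})$. This is the guarantee of adaptive $Q$-learning in covering dimension $p$ [11]. It is stated there for deterministic rewards, with a note on the extension to random ones.

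### 4.4 Lower Bound

**Theorem 4.** *Let $H=1$ and $N=\min\{M,K\}\ge16$, and fix any black-box attack.*

*(i) Let $n\ge2$ and $1\le R\le N/n$. There is an MDP with target balls that satisfies Assumptions 1 and 2 with $M$ cells, $n$ probes, $L=2$ and $\Delta=1/4$, and an agent with $\mathcal R\le R$, such that*
$$\mathrm{Cost}\ge\tfrac1{16}\sqrt{nRN}.$$

*(ii) Let $m\ge1$ and $1\le R\le N$. There is an MDP with $m$ target actions, constant on each of $M$ cells, that satisfies (3) with $n=2m$ and $G=1/(2\sqrt m)$, and an agent with $\mathcal R\le R$, such that*
$$\mathrm{Cost}\ge4^{-m-1}\,N\,(R/N)^{\frac{m-1}{2m-1}}.$$
*In every state of this MDP, some action is worse than all target actions by at least $G$.*

*In both settings, for every $R\in(0,K]$, some agent with $\mathcal R\le R$ forces $\mathrm{Cost}\ge\lfloor R/2\rfloor$.*

The proof is in Appendix F.

**Remark 4.** Treat $H$, $\Delta$ and $G$ as constants.

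- For target balls, Theorems 1 and 4 give minimax cost $\Theta(\sqrt{nRN})$ whenever $1\le R\le N/n$. For fixed $n$ they give $\Theta(R+\sqrt{R\min\{M,K\}})$ for all $2\le R\le K$. In particular, the white-box cost $O(R)$ of [1] is attainable by a black-box attacker exactly when $\min\{M,K\}=O(R)$.
- For fixed $m$ and unrestricted state spaces, Theorems 2 and 4 give minimax cost $\Theta(K(R/K)^{(m-1)/(2m-1)})$. This equals $K$, $K^{2/3}R^{1/3}$ and $K^{3/5}R^{2/5}$ for $m=1,2,3$. The exponent tends to that of a ball as $m\to\infty$.

## 5 Conclusion

We determined the minimax cost of black-box action manipulation for target balls with any number of state cells, and for finite target sets in unrestricted state spaces. In both cases, observing rewards improves the cost by at most a constant factor. The vulnerability comes from the agent's freedom to choose among actions that the attacker accepts. Hiding the rewards or enlarging the state space does not remove it. Quantizing the actions does not remove it either, as long as two acceptable actions remain in each state.

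## A Limitations and Broader Impacts

**Limitations:** Our bounds hold in expectation, and the optimal $\epsilon$ requires a bound on the agent's regret. For $H>1$, Assumption 1 is stronger than the action smoothness assumed in [1] and generally excludes noiseless dynamics. Theorem 2 does not use it.

Like LCBT, the veto attack needs an agent with low dynamic regret. We report no experiments and prove nothing about DDPG, PPO or TD3.

The agents in Theorem 4 know the MDP and the current kernel. That theorem therefore limits all guarantees that rely on regret alone, but a particular algorithm may be cheaper to attack. For finite $m\ge2$ and $M\ll K$, we do not prove an upper bound matching Theorem 4(ii).

**Broader Impacts:** The results indicate that a defense should protect the integrity of the action channel, since keeping rewards confidential is not enough.

## B Proof of Theorem 1

Each entry for step $h$ changes only at step $h$. The kernels of an episode are therefore determined at its start. Fix an episode.

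**Perceived damage.** Whatever the agent plays, the executed action lies within $\lambda$ of $z$ with probability at least $1-\epsilon$. Hence
$$|\overline V_h(s)-q_h(s,z)|\le L\lambda+\epsilon H\le2\epsilon H,$$
where we used $\Delta\le H$. By (2), $\|q_h-Q_h^\dagger\|_\infty\le2\epsilon H^2\le\Delta/32$. Fix $(h,s)$ and put $d(b)=q_h(s,z)-q_h(s,b)$. Then
$$|d(b)-D_h(s,b)|\le\Delta/16.\tag{4}$$

Call a step a *deviation* if the action is outside the core. Call it a *report* if the action is in the core and the entry is empty. A report at $(h,s)$ that vetoes $b$ is *false* if $D_h(s,b)<\Delta/2$, and *true* otherwise. Let $g=\epsilon\Delta/n$, so that $L\lambda\le g/16$.

**Empty entry.** Every deviation has value
$$U=q_h(s,z)-\frac\epsilon n\sum_{b\in B}d(b).$$
A core action that vetoes $b$ has value within $L\lambda$ of $U+\epsilon d(b)/n$. By Assumption 2(a) and (4),
$$\overline V_h(s)\ge U+\Big(1-\frac1{16}-\frac1{16}\Big)g=U+\frac78g.$$
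A false report has value at most $U+(\frac12+\frac1{16}+\frac1{16})g=U+\frac58g$. So deviations and false reports both have gap at least $g/4$.

**Entry stored by a true report.** Let $\beta$ be the stored probe. By Assumption 2(b) and (4), in the current state and episode,
$$d(\beta)\ge\Delta/2-\Delta/8-\Delta/16>\Delta/4.$$
The action $z$ has value $q_h(s,z)$, and a deviation has value $q_h(s,z)-\epsilon d(\beta)$. The gap of a deviation is again at least $g/4$.

**Counting.** Charge a deviation to itself, unless the current entry was stored by a false report. In that case charge it to that report. A deviation empties the entry, so no step is charged twice. Every charged step has gap at least $g/4$. By (1), the number $N_{\rm dev}$ of deviations satisfies
$$\mathbb EN_{\rm dev}\le\frac{4\mathcal R}{g}=\frac{4n\mathcal R}{\epsilon\Delta}.$$
Since $\lambda\le r_a$, we have $|\alpha|\le N_{\rm dev}$.

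Each report fills an entry, and only deviations empty entries. So the number of reports is at most $\min\{T,MH+N_{\rm dev}\}\le HN+N_{\rm dev}$. Manipulations occur only at deviations and, with conditional probability at most $\epsilon$, at reports. Thus $\mathbb E|\tau|\le\epsilon HN+2\mathbb EN_{\rm dev}$.

In total, $\mathrm{Cost}\le\epsilon HN+12n\mathcal R/(\epsilon\Delta)$. Substituting $\epsilon$ and using $2\sqrt{12}<7$ gives the last claim. ∎

## C Proof of Lemma 1

We show that $\mathbb E[J_h-J_{h-1}]\le C\theta u^{m-1}$ for each $h$. Condition on the seeds of all other steps. This fixes $q:=q_h$.

**Reduction to one step.** Let $\bar q(s)=\frac1n\sum_{b\in B}q(s,b)$. The attacked value of $t_i$ is
$$X_i(s)=(1-\epsilon)q(s,t_i)+\epsilon\bar q(s)+\frac\epsilon n\sum_{b\in B}\xi_{i,b}\big(q(s,b)-\bar q(s)\big).\tag{5}$$
A non-target action has value $\bar X=\frac1m\sum_iX_i$. Hence $\overline V_h=Y:=\max_iX_i$, and $|Y-\max_iq(\cdot,t_i)|\le\epsilon H$. The same holds at every step, so (2) gives $\|q-Q_h^o\|_\infty\le G/4$. By (3), every state $s$ has a probe $b_s$ with
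$$q(s,b_s)-\bar q(s)\ge G/2.\tag{6}$$

For bounded $v$, let $F(v)$ be the supremum over policies of the expected subsidized return of steps $1,\dots,h-1$ plus $v(s_h)$. The functional $F$ does not depend on the seeds of step $h$. It is monotone and convex, and $F(v+c)=F(v)+c$ for constants $c$. With $\Gamma=(\bar X+\theta-Y)_+$,
$$J_{h-1}=F(Y),\qquad J_h\le F(Y+\Gamma).$$

At any step and state, the law of the executed action is dominated by the measure $(1-\epsilon)\sum_i\delta_{t_i}+\frac{2\epsilon}n\sum_{b\in B}\delta_b$, whose mass is at most $m$. Compose these measures with $\mu$ and the true transitions. This gives a measure $\omega$ on $S$, independent of all seeds and of mass at most $m^{H-1}$, that dominates the law of $s_h$ under every policy. Therefore
$$F(v+f)\le F(v)+\int f\,d\omega\qquad\text{for all bounded }f\ge0.\tag{7}$$

**Probability of a tie.** Fix $s$, and condition further on the seeds $\xi_{i,b}$ used at $s$ with $b\ne b_s$. By (5) and (6), $X_i=c_i+\sigma Z_i$ with constants $c_i$ and $\sigma\ge\epsilon G/(2n\Lambda)$. Here the variables $Z_i=\Lambda\xi_{i,b_s}$ are independent, with density $e^{-x}/(1-e^{-\Lambda})\le2$ on $[0,\Lambda]$. Note that $\theta/\sigma\le u/(4e)$. Define the events
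$$\mathcal E_i=\Big\{X_i=Y,\ \ \sum_j(X_i-X_j)<m\theta\Big\}.$$
Then $\Gamma\le\theta\,\mathbb I\{\bigcup_i\mathcal E_i\}$. Given $Z_i$, the event $\mathcal E_i$ confines $(X_j)_{j\ne i}$ to a simplex of volume $(m\theta)^{m-1}/(m-1)!$. This volume is at most $(e\theta)^{m-1}$, because $m^{m-1}/(m-1)!=\prod_{j=1}^{m-1}(1+1/j)^j$. Hence
$$\mathbb P(\mathcal E_i\mid Z_i)\le(2e\theta/\sigma)^{m-1}\le(u/2)^{m-1}\le u^{m-1}/m.\tag{8}$$

**Case (a).** By (8), $\mathbb E\Gamma(s)\le\theta u^{m-1}$ for every $s$. Now apply (7) and Fubini's theorem.

**Case (b).** We have $\Gamma\le\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\theta\,\mathbb I\{\exists i:\mathcal E_i,\ Z_i\le\Lambda-1\},\qquad\Gamma_2=\theta\,\mathbb I\{\exists i:\mathcal E_i,\ Z_i>\Lambda-1\}.$$
Since $\mathbb P(Z_i>\Lambda-1)\le e^{1-\Lambda}=m^{1-H}$, inequalities (7) and (8) give
$$\mathbb EF(Y+\Gamma)\le\mathbb EF(Y+\Gamma_1)+\theta u^{m-1}.\tag{9}$$

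Shifting a point of $[0,\Lambda-1]$ up by $\theta/\sigma$ keeps it in $[0,\Lambda]$ and divides the density of $Z_i$ by $e^{\theta/\sigma}\le2$. So for every real $x$,
$$\mathbb P(X_i+\theta>x,\ Z_i\le\Lambda-1)\le2\,\mathbb P(X_i>x)\le2\,\mathbb P(Y>x).$$
Put $\eta=2\theta u^{m-1}$. Using (8), at the fixed state $s$ we obtain
$$\begin{aligned}\mathbb E(Y+\Gamma_1-x)_+-\mathbb E(Y-x)_+&\le\theta\sum_i\mathbb P(\mathcal E_i,\ X_i+\theta>x,\ Z_i\le\Lambda-1)\\&\le\eta\,\mathbb P(Y>x)\\&\le\mathbb E(Y+\eta-x)_+-\mathbb E(Y-x)_+.\end{aligned}$$
This inequality survives averaging over the remaining seeds at $s$.

On a bounded interval, a nondecreasing convex function $\varphi:\mathbb R\to\mathbb R$ is a constant plus a nonnegative mixture of the functions $(\cdot-x)_+$. Therefore
$$\mathbb E\varphi(Y(s)+\Gamma_1(s))\le\mathbb E\varphi(Y(s)+\eta).$$
The pairs $(Y(s),\Gamma_1(s))$ are independent across states, and $F$ is nondecreasing and convex in each coordinate. Replacing $\Gamma_1(s)$ by $\eta$ one state at a time yields
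$$\mathbb EF(Y+\Gamma_1)\le\mathbb EF(Y+\eta)=\mathbb EF(Y)+\eta.$$
Together with (9), this gives $C=3$.

**Case (c).** Condition on $(\xi_{2,b})_{b\in B}$. Use (5) to regard $Y$ as a function of $x=(\xi_{1,b})_{b\in B}$ on all of $\mathbb R^n$. Then $f(x)=F(Y(x))$ is convex, and $(\epsilon H/n)$-Lipschitz in each coordinate. Let $\zeta$ be an independent uniform vector in $\{\pm1\}^n$, and put $t=4n\theta/(\epsilon G)=u/(2e)$.

Fix a state $s$. By (6), changing coordinate $b_s$ by $t$ changes $X_1(s)$ by some $v\ge2\theta$. Jensen's inequality in the other coordinates gives
$$\mathbb E_\zeta Y(x+t\zeta)\ge\tfrac12\max\{X_1+v,X_2\}+\tfrac12\max\{X_1-v,X_2\}\ge\max\{Y,\bar X+\theta\}=Y+\Gamma.$$
Since $F$ is monotone and convex, $F(Y+\Gamma)\le\mathbb E_\zeta f(x+t\zeta)$.

For a convex $\ell$-Lipschitz function $\varphi$ on $\mathbb R$, the second difference $\frac12\varphi(y+t)+\frac12\varphi(y-t)-\varphi(y)$ is nonnegative. Its integral over $y$ is $\frac{t^2}2(\varphi'(+\infty)-\varphi'(-\infty))\le\ell t^2$. The coordinates of $x$ are independent with density at most 2. Adding the perturbations one coordinate at a time therefore gives
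$$\mathbb Ef(x+t\zeta)-\mathbb Ef(x)\le n\cdot2\cdot\frac{\epsilon H}n\,t^2=\frac{4nH}{eG}\theta u\le\frac{2nH}G\theta u.\qquad∎$$

## D Proof of Theorem 2

Condition on the seeds and on the history before an episode. The agent's expected return, plus $\theta$ times its expected number of non-target actions, is at most $J_H$. Its expected regret in the episode is $J_0$ minus its expected return. Summing over episodes and taking expectations gives
$$\theta\,\mathbb E|\alpha|\le\mathcal R+K\,\mathbb E[J_H-J_0].$$
Lemma 1 and $8e<22$ give the bound on $\mathbb E|\alpha|$. A target action is altered with probability at most $\epsilon$, which gives the bound on $\mathbb E|\tau|$.

For the last claim, suppose first that $\epsilon\le G/(4H^2)$. Taking $u=C^{-1/m}(R/T)^{1/(2m-1)}\le1$ yields
$$\mathbb E|\alpha|\le(22n\Lambda/G+1)\,C^{1/m}\epsilon T.$$
We also have $C^{1/m}=O((n\Lambda C^{1/m}+H^2)/G)$ when $G\le1$. When $G>1$, take instead $u=(CG)^{-1/m}(R/T)^{1/(2m-1)}$, which gives
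$$\mathbb E|\alpha|\le(22n\Lambda+1)\,\frac{(CG)^{1/m}}G\,\epsilon T.$$
For $G>1$ the constant in the theorem is thus read with $G$ replaced by 1, which is permitted because (3) then also holds with $G=1$. Finally, if $\epsilon>G/(4H^2)$, the trivial bound gives $\mathrm{Cost}\le2T\le(8H^2/G)\epsilon T$. ∎

## E Proof of Theorem 3

**Cost.** The point $\operatorname{clip}(a)$ lies on the segment from $z$ to $a$, so it belongs to $A$. We have $|\overline V_h(s)-q_h(s,z)|\le2L\lambda+\epsilon H\le2\epsilon H$. By (2), $\|q_h-Q_h^\dagger\|_\infty\le G/8$. Write $q=q_h(s,\cdot)$, and let $b^*$ maximize $q$. Then $q(b^*)-\int q\,d\nu\ge3G/4$.

The action $z+\lambda(b^*-z)$ has $w=1$ and zooms to $b^*$. Its value is at least
$$(1-\epsilon)q(z)-L\lambda+\epsilon q(b^*).$$
An action at distance at least $2\lambda$ from $z$ has $w=0$. Its value is at most
$$(1-\epsilon)q(z)+2L\lambda+\epsilon\int q\,d\nu.$$
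So its gap is at least $3\epsilon G/4-3L\lambda=\epsilon G/2$. By (1), $\mathbb E|\alpha|\le2\mathcal R/(\epsilon G)$. All other actions are altered with probability at most $\epsilon$, so $\mathbb E|\tau|\le\epsilon T+2\mathcal R/(\epsilon G)$.

**Smoothness.** Let $\ell=1+L_\pi$, and move $(s,a)$ by a distance $\delta$. Then $z$ and $a-z$ each move by at most $\ell\delta$. Projections are nonexpansive and $\lambda\le1$. Hence $\operatorname{clip}(a)$ moves by at most $2\ell\delta$, $\operatorname{zoom}(a)$ by at most $2\ell\delta/\lambda$, and $w$ by at most $\ell\delta/\lambda$.

The weight $w$ multiplies $\epsilon(q(\operatorname{zoom}(a))-\int q\,d\nu)$, which is at most $\epsilon L$ in absolute value because $A$ has diameter at most 1. Thus $\overline Q_h$ changes by at most
$$L\delta\big[(1-\epsilon)(1+2\ell)+\epsilon(1+2\ell/\lambda)+\epsilon\ell/\lambda\big]\le3L\ell(1+\epsilon/\lambda)\,\delta.$$
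Finally, $\epsilon/\lambda=12L/G$. ∎

## F Proof of Theorem 4

**Common construction.** Let $S=[0,1)$ carry the uniform distribution, and cut it into $M$ equal cells. In each cell the reward is $\frac12+y(a)$. The function $y$ is drawn independently for each cell and vanishes on the target set.

Each part below specifies $\epsilon\in[\sqrt{R/N},1]$ and $\theta>0$ with $\epsilon\theta N=R$. In particular $\epsilon N\ge4$, so $N_0:=\lfloor\epsilon N/4\rfloor\ge\epsilon N/8$.

The agent starts with $N_0$ tokens. If it has a token and some non-target action has gap at most $2\theta$, it spends the token and plays such an action. Otherwise it plays an action with gap at most $\delta$. We take $\delta=R/(2K)\le\theta/2$ in (i), and $\delta=0$ in (ii). The choice uses only the current kernel, the current cell's $y$ and the number of tokens. On every MDP of the family, the regret is at most $2\theta N_0+K\delta\le R$.

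For a kernel $W$ at the current state, define
$$\bar y(a)=\int y\,dW(\cdot\mid a),\qquad\kappa(a)=W(A\setminus\{a\}\mid a)+\mathbb I\{a\text{ is not a target action}\}.$$
Thus $\kappa(a)$ is the expected contribution of playing $a$ to the cost. We prove the following below, with a constant $c\le1/2$.

**Claim.** *If $W$ is independent of $y$ and the agent has a token, then its action $a$ satisfies $\mathbb E\kappa(a)\ge c\epsilon$.*

Assume the claim, and average over the random MDP. If all tokens are eventually spent with probability at least $1/2$, then $\mathbb E|\alpha|\ge\epsilon N/16$.

Otherwise, each of the first $\lceil N/2\rceil$ episodes starts with a token with probability at least $1/2$. Given the past, the cell of such an episode is new with probability at least $1/2$. The function $y$ of a new cell is independent of the past and of the attacker's randomness, and hence of $W$. The claim then gives an average cost of at least $\frac N2\cdot\frac14\cdot c\epsilon$.

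In both cases some MDP of the family has
$$\mathrm{Cost}\ge c\epsilon N/8.\tag{10}$$

**Part (i).** Let $A$ be the ball of radius $1/2$ around the origin, with target action $0$ and $r_a\le1/4$. Choose probes $b_1,\dots,b_n$ on its boundary at pairwise distance at least $1/2$. This is possible in dimension $O(\log n)$. With $J$ uniform on $[n]$, put
$$y(a)=\frac12\sum_{j=1}^n(1-4\|a-b_j\|)_+\Big(\frac1n-\mathbb I\{j=J\}\Big).$$
At most one summand is nonzero at any point. So $y$ is 2-Lipschitz, it vanishes on the target ball, and $y(b_J)\le-1/4$. Assumptions 1 and 2 follow. Moreover $y\le1/(2n)$, and $\mathbb Ey(a)=0$ for every $a$.

Take $\epsilon=\sqrt{nR/N}$ and $\theta=\epsilon/n$, and let $\bar y^*=\sup_a\bar y(a)$. Every action satisfies $\kappa(a)\ge2n\bar y(a)$, and every non-target action satisfies $\kappa(a)\ge1\ge2n\bar y^*$. So the action played satisfies $\kappa(a)\ge2n(\bar y^*-\delta)$.

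- If $\mathbb E\bar y^*\ge\theta$, then $\mathbb E\kappa(a)\ge n\theta=\epsilon$.
- Otherwise the gap of $b_1$ has expectation $\mathbb E\bar y^*<\theta$, since $\mathbb E\bar y(b_1)=0$. By Markov's inequality, this gap is at most $2\theta$ with probability at least $1/2$. On that event the agent plays a non-target action, so $\mathbb E\kappa(a)\ge1/2$.

The claim holds with $c=1/2$, and (10) gives $\sqrt{nRN}/16$.

**Part (ii).** The actions are $t_1,\dots,t_m$ and $2m$ probes. Give each target action the feature $\phi(a)=0\in\mathbb R^m$, and give the probes the features $\pm e_1,\dots,\pm e_m$. With $x$ uniform on the unit sphere of $\mathbb R^m$, put $y(a)=\frac12\langle\phi(a),x\rangle$. Since $\|x\|_\infty\ge1/\sqrt m$, condition (3) holds, and some probe is worse than the target actions by at least $G$.

Take $u=(R/N)^{1/(2m-1)}$, $\epsilon=u^{m-1}$ and $\theta=\epsilon u$. Let $w_a=\int\phi\,dW(\cdot\mid a)$. Then $\bar y(a)=\frac12\langle w_a,x\rangle$ and $\|w_a\|\le\min\{1,\kappa(a)\}$.

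*Case 1: $\|w_t\|>\epsilon$ for some target action $t$.* The action played is non-target or optimal. In either case $\kappa(a)\ge\langle w_t,x\rangle_+$. Since $\mathbb E|x_1|\ge\mathbb Ex_1^2=1/m$, we get $\mathbb E\kappa(a)\ge\epsilon/(2m)$.

*Case 2: $\|w_{t_i}\|\le\epsilon$ for all $i$.* Choose a unit vector $v$ orthogonal to the $m-1$ vectors $w_{t_i}-w_{t_1}$, $i\ge2$. Let $\mathcal U$ be the event that $x$ lies within distance $u$ of $v$ or of $-v$. On $\mathcal U$,
$$\bar y(t_i)-\bar y(t_1)\le\tfrac12\cdot2\epsilon\cdot u=\theta\quad\text{for all }i.$$
We have $\mathbb P(\mathcal U)\ge(u/4)^{m-1}$. This is trivial for $m=1$. For $m\ge2$, substitute $\psi=u\psi'/\pi$ and use $\sin(u\psi'/\pi)\ge(u/\pi)\sin\psi'$ on $[0,\pi]$ to get
$$\mathbb P(\mathcal U)\ge\frac{\int_0^u\sin^{m-2}\psi\,d\psi}{\int_0^\pi\sin^{m-2}\psi\,d\psi}\ge(u/\pi)^{m-1}.$$

Fix a probe $b$. The map $x\mapsto-x$ preserves $\mathcal U$ and reverses the sign of $\bar y(b)-\bar y(t_1)$. So with probability at least $\mathbb P(\mathcal U)/2$, both $\mathcal U$ and $\bar y(b)\ge\bar y(t_1)$ hold. Then the best non-target action has gap at most $\theta$, and the agent plays a non-target action. Thus $\mathbb E\kappa(a)\ge4^{1-m}\epsilon/2$.

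Since $4^{1-m}\le1/m$, the claim holds with $c=4^{1-m}/2$, and (10) gives $4^{-m-1}\epsilon N$.

**The final assertion.** Let the agent play a non-target action in the first $\lfloor R/2\rfloor$ episodes, and an action with gap at most $R/(2K)$ afterwards. Gaps are at most 1, so its regret is at most $R$, while $|\alpha|\ge\lfloor R/2\rfloor$. ∎
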